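# A short convergence proof for an interior-point algorithm arising from 3D contact problems with friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Kučera, Machalová, Netuka and Ženčák for their path-following method, which minimizes a strictly convex quadratic function under simple bounds and separable disc constraints. The theorem concerns bounded sequences generated with zero stopping tolerance: such a sequence either ends at a Karush–Kuhn–Tucker point or has only such points as accumulation points. The proof replaces the separate steplength estimates by one identity and the convexity of a cone. A supplementary argument shows that boundedness is automatic if all discs have positive radii.

**Keywords:** interior-point algorithm; convergence; convex cone; contact problems; friction

**AMS Subject Classification:** 65K05; 90C51; 74M10

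## 1. Introduction

The subject of this note is the minimization problem

$$\min_{x\in\Omega}\; q(x),\qquad q(x)=\tfrac12 x^\top Ax-x^\top b, \tag{1}$$

over the set $\Omega=\{x\in\mathbb R^{n}: x_i\ge l_i,\ x_{i+m}^2+x_{i+2m}^2\le g_i^2,\ i=1,\dots,m\}$. Here $n=3m$, the matrix $A\in\mathbb R^{n\times n}$ is symmetric and positive definite, $b\in\mathbb R^n$, $l_i\in\mathbb R$, and $g_i\ge0$. This is the dual form of a discretized 3D contact problem with Tresca friction, the $g_i$ being the slip bounds [1].

Kučera, Machalová, Netuka and Ženčák [4] solve (1) by a primal-dual path-following method, Algorithm PF. Their main result [4, Theorem 4.3] is that a bounded sequence of its iterates leads to a solution of the Karush–Kuhn–Tucker (KKT) system. Their proof, the only one known to us for this algorithm, adapts the analysis of Wright and Ralph [6, 9]. Most of the work lies in a lower bound on the steplength [4, Lemma 4.2]. Five requirements on the step are checked in turn, by means of four nested thresholds, two-sided bounds on the duality measure, and coordinatewise estimates of two Taylor remainders.

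We show that these estimates can be dropped. Apart from sign conditions, the neighborhood of the central path asks only that the KKT residual lie in a convex cone. After a short Newton step, the residual is a nonnegative combination of the old residual and a vector close to the axis of the cone, so it is still in the cone. Applying a linear functional to the same identity gives the decrease condition. The resulting proof uses no result of [4] and no general convergence theory. It covers all parameter values of the original theorem, and its restrictions $\beta\ge1$, $\sigma_{\max}\le1/2$ relax to $\beta>0$, $\sigma_{\max}<1$.

Several ingredients come from earlier work. The outer argument, in which steplengths bounded away from zero force the duality measure to zero, is that of [4, 6, 9]. Describing a method through the values of the residual map goes back at least to Kojima, Noma and Yoshise [3], whose framework includes a "horn" neighborhood. Wang, Monteiro and Pang [8] and Monteiro and Pang [5] base potential reduction methods on a convex set and a central vector in the range of that map. Hotta and Yoshise [2] use a conical neighborhood for a non-interior method. Our contribution is to apply this viewpoint directly to Algorithm PF, where it needs no auxiliary merit or potential function.

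Sections 2 and 3 set up the KKT system and the algorithm. Section 4 contains the proof. Section 5, on which that proof does not depend, removes the boundedness assumption when all $g_i>0$. Section 6 closes with comments.

Throughout, $\|\cdot\|$ is the Euclidean norm and inequalities between vectors are componentwise. We write $(x,\nu,z)$ for the column vector with blocks $x,\nu,z$, and $e=(1,\dots,1)^\top\in\mathbb R^{2m}$.

## 2. Notation and preliminaries

Write $\Omega=\{x: c(x)\le0\}$, where

$$c_i(x)=l_i-x_i,\qquad c_{i+m}(x)=x_{i+m}^2+x_{i+2m}^2-g_i^2,\qquad i=1,\dots,m.$$

This set is nonempty, closed and convex, so (1) has exactly one solution $x^*$. Let $L(x,\nu)=q(x)+\nu^\top c(x)$. For $v=(x,\nu,z)\in\mathbb R^n\times\mathbb R^{2m}\times\mathbb R^{2m}$, put $N=\operatorname{diag}(\nu)$, $Z=\operatorname{diag}(z)$ and

$$F(v)=\big(\nabla_xL(x,\nu),\ c(x)+z,\ NZe\big).$$

The KKT system of (1) is

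$$F(v)=0,\qquad \nu\ge0,\qquad z\ge0. \tag{2}$$

**Lemma 2.1.** *Every solution of (2) has $x=x^*$. If all $g_i>0$, then (2) has at most one solution.*

*Proof.* If $v$ solves (2), then $x\in\Omega$ and $x$ minimizes the convex function $L(\cdot,\nu)$. Hence $q(x)=L(x,\nu)\le L(x^*,\nu)\le q(x^*)$, so $x=x^*$ and $z=-c(x^*)$. The multipliers of inactive constraints vanish. If all $g_i>0$, the gradients of the active constraints are nonzero and have disjoint supports, so $\nabla_xL=0$ determines the remaining multipliers. ∎

Let $J(v)$ be the Jacobi matrix of $F$. The components of $F$ are polynomials of degree at most two. Therefore

$$F(v+\alpha\Delta v)=F(v)+\alpha J(v)\Delta v+\alpha^2Q(\Delta v), \tag{3}$$

where $Q$ is the homogeneous quadratic part of $F$.

**Lemma 2.2.** *If $\nu>0$ and $z>0$, then $J(v)$ is nonsingular.*

*Proof.* Let $G$ be the Jacobi matrix of $c$ at $x$, and let $H=A+\sum_i\nu_i\nabla^2c_i$, which is positive definite. The equation $J(v)\Delta v=0$ means

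$$H\Delta x+G^\top\Delta\nu=0,\qquad G\Delta x+\Delta z=0,\qquad Z\Delta\nu+N\Delta z=0.$$

Eliminating $\Delta z$ and $\Delta\nu$ gives $(H+G^\top Z^{-1}NG)\Delta x=0$ with a positive definite matrix. Thus $\Delta x=0$, and then $\Delta z=0$ and $\Delta\nu=0$. ∎

## 3. Algorithm

Let $\vartheta(v)=\nu^\top z/(2m)$ be the duality measure. For $\gamma\in(0,1]$ and $\beta>0$, the neighborhood of the central path is the closed set

$$\begin{aligned}\mathcal N(\gamma,\beta)=\{v:\ &\|\nabla_xL(x,\nu)\|\le\beta\vartheta(v),\quad \|c(x)+z\|\le\beta\vartheta(v),\\ &NZe\ge\gamma\vartheta(v)e,\quad \nu\ge0,\quad z\ge0\}.\end{aligned}$$

**Lemma 3.1.** *Let $v\in\mathcal N(\gamma,\beta)$. If $\vartheta(v)>0$, then $\nu>0$ and $z>0$. If $\vartheta(v)=0$, then $v$ solves (2).*

*Proof.* In the first case, $\nu_iz_i\ge\gamma\vartheta(v)>0$ for all $i$. In the second, both norms vanish, and the products $\nu_iz_i$ are nonnegative with zero mean. ∎

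We now state the method of [4], with the wider ranges of $\beta$ and $\sigma_{\max}$. Put $p=(0,0,e)$ and $\vartheta_k=\vartheta(v^{(k)})$.

**Algorithm PF.** The data are $\gamma\in(0,1]$, $\beta>0$, $0<\sigma_{\min}\le\sigma_{\max}<1$, $\omega\in(0,1)$, $\epsilon\ge0$, and $v^{(0)}\in\mathcal N(\gamma,\beta)$. For $k=0,1,\dots$ do the following.

(1°) Pick any $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$.

(2°) If $\nu^{(k)}$ or $z^{(k)}$ has a zero entry, put $\Delta v^{(k)}=0$. Otherwise compute $\Delta v^{(k)}$ from

$$J(v^{(k)})\Delta v^{(k)}=-F(v^{(k)})+\sigma_k\vartheta_k\,p. \tag{4}$$

(3°) Call $\alpha\in(0,1]$ *admissible* if $v^{(k)}+\alpha\Delta v^{(k)}\in\mathcal N(\gamma,\beta)$ and

$$\vartheta(v^{(k)}+\alpha\Delta v^{(k)})\le\big(1-\alpha\omega(1-\sigma_k)\big)\vartheta_k. \tag{5}$$

Put $v^{(k+1)}=v^{(k)}+\alpha_k\Delta v^{(k)}$, where $\alpha_k$ is the largest admissible steplength.

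(4°) If $\|v^{(k+1)}-v^{(k)}\|\le\epsilon\|v^{(k+1)}\|$, stop and return $\bar v=v^{(k+1)}$.

A *sequence generated by the algorithm* is a run that either stops in (4°) or is infinite. For $\gamma<1$, every run is of this kind; see Remark 1.

## 4. Convergence analysis

For $y=(y_1,y_2,y_3)\in\mathbb R^n\times\mathbb R^{2m}\times\mathbb R^{2m}$, let $\mu(y)=e^\top y_3/(2m)$, and define

$$\mathcal K=\{y:\ \|y_1\|\le\beta\mu(y),\ \ \|y_2\|\le\beta\mu(y),\ \ y_3\ge\gamma\mu(y)e\}.$$

Since $\mu$ is linear, $\mathcal K$ is a convex cone. We have $\mu(p)=1$, $\mu(F(v))=\vartheta(v)$, and

$$\mathcal N(\gamma,\beta)=\{v:\ F(v)\in\mathcal K,\ \nu\ge0,\ z\ge0\}. \tag{6}$$

**Lemma 4.1.** *The vector $p$ is an interior point of $\mathcal K$ relative to $\operatorname{span}\mathcal K$. For $\gamma<1$, this span is the whole space.*

*Proof.* For $\gamma<1$, all inequalities defining $\mathcal K$ are strict at $p$. For $\gamma=1$, the first two are still strict. The third then says that no entry of $y_3$ is below the mean. This is the linear equation $y_3=\mu(y)e$, which holds at $p$ and on all of $\operatorname{span}\mathcal K$. ∎

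**Theorem 4.2.** *Let $\gamma\in(0,1]$, $\beta>0$, $0<\sigma_{\min}\le\sigma_{\max}<1$, $\omega\in(0,1)$ and $\epsilon=0$. For any bounded sequence $\{v^{(k)}\}$ generated by Algorithm PF, one of the following holds.*

*(i) The sequence is finite, and its last element $\bar v$ solves (2).*

*(ii) The sequence is infinite, each of its accumulation points solves (2), and $x^{(k)}\to x^*$. If (2) has at most one solution, in particular if all $g_i>0$, then the whole sequence converges to the unique solution of (2).*

*Proof.* If the algorithm stops, then $\bar v=v^{(k+1)}=v^{(k)}$. By (5) this forces $\vartheta_k=0$, and Lemma 3.1 gives (i).

Let the sequence be infinite. By (5), $\{\vartheta_k\}$ is nonincreasing. Suppose that its limit is positive. Then the closure of $\{v^{(k)}\}$ is a compact subset of $\mathcal N(\gamma,\beta)$ on which $\vartheta>0$. On this set, $\nu>0$, $z>0$ and $J$ is nonsingular, by Lemmas 3.1 and 2.2. By compactness, the entries of $\nu^{(k)}$ and $z^{(k)}$ are bounded away from zero, and the matrices $J(v^{(k)})^{-1}$ are bounded. Hence the vectors $\Delta v^{(k)}$ and

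$$u^{(k)}=\frac{Q(\Delta v^{(k)})}{\sigma_k\vartheta_k}$$

are bounded as well. Substituting (4) into (3) gives

$$F(v^{(k)}+\alpha\Delta v^{(k)})=(1-\alpha)\,F(v^{(k)})+\alpha\sigma_k\vartheta_k\,\big(p+\alpha u^{(k)}\big). \tag{7}$$

Taking $\alpha=\alpha_k$ shows that $u^{(k)}\in\operatorname{span}\mathcal K$, because $F(v^{(k+1)})$, $F(v^{(k)})$ and $p$ belong to $\mathcal K$. By these bounds and Lemma 4.1, we can fix one $\alpha\in(0,1]$ so small that, for all $k$,

$$\begin{gathered}\nu^{(k)}+\alpha\Delta\nu^{(k)}>0,\qquad z^{(k)}+\alpha\Delta z^{(k)}>0,\\ p+\alpha u^{(k)}\in\mathcal K,\qquad \alpha\mu(u^{(k)})\le(1-\omega)(1-\sigma_{\max}).\end{gathered} \tag{8}$$

The right-hand side of (7) is then a nonnegative combination of two elements of $\mathcal K$. So $v^{(k)}+\alpha\Delta v^{(k)}\in\mathcal N(\gamma,\beta)$ by (6). Applying $\mu$ to (7), we obtain

$$\vartheta(v^{(k)}+\alpha\Delta v^{(k)})=\big(1-\alpha(1-\sigma_k)+\alpha^2\sigma_k\mu(u^{(k)})\big)\vartheta_k\le\big(1-\alpha\omega(1-\sigma_k)\big)\vartheta_k.$$

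Thus $\alpha$ is admissible in every iteration. Consequently $\alpha_k\ge\alpha$ and $\vartheta_{k+1}\le(1-\alpha\omega(1-\sigma_{\max}))\vartheta_k$ for all $k$, which is incompatible with a positive limit.

Hence $\vartheta_k\to0$. Every accumulation point lies in $\mathcal N(\gamma,\beta)$ and has $\vartheta=0$, so it solves (2) by Lemma 3.1. The rest of (ii) follows from Lemma 2.1, since a bounded sequence with only one accumulation point converges. ∎

Theorem 4.2 contains [4, Theorem 4.3]. The latter speaks of *the* solution of (2), which presupposes that all $g_i>0$: if $g_i=0$, the multiplier $\nu_{i+m}\ge0$ of any solution can be changed freely. The assertion about accumulation points, which is what the argument in [4] addresses, holds here in that case too.

*Remark 1.* For $\gamma<1$, the same computation shows that step (3°) can always be carried out. If $\vartheta_k=0$, then $\Delta v^{(k)}=0$ and $\alpha_k=1$. If $\vartheta_k>0$, then (8) holds for this single $k$ and all small $\alpha>0$, because $p$ is interior to $\mathcal K$ in the whole space. So admissible steplengths exist. Together with $0$ they form a compact set, and hence there is a largest one.

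*Remark 2.* For $\gamma=1$, the steplength bound constructed in [4, Lemma 4.2] is zero, as it contains the factor $1-\gamma$. An admissible step may in fact fail to exist. Take $m=1$, $A=I$, $b=0$, $l_1=-1$, $g_1=1$ and $v^{(0)}=(0,e,e)\in\mathcal N(1,1)$. Then (4) gives

$$\Delta\nu^{(0)}=(\sigma_0/2-1,\ \sigma_0-1),\qquad \Delta z^{(0)}=(\sigma_0/2,\ 0).$$

After a step $\alpha>0$, the two products $\nu_iz_i$ differ by $\alpha^2\sigma_0(2-\sigma_0)/4\ne0$, whereas $\mathcal N(1,1)$ requires them to be equal. Thus, for $\gamma=1$, the existence of the generated sequence is a real assumption, both here and in [4]. Whenever the sequence exists and is bounded, the proof above applies.

## 5. Boundedness of the iterates

Bounding iterates with the help of a strictly feasible point is a standard device; see, e.g., Tseng [7]. It applies to Algorithm PF because the second block of $Q$ is nonnegative.

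**Theorem 5.1.** *If all $g_i>0$, then every sequence generated by Algorithm PF is bounded.*

*Proof.* We may assume that the sequence is infinite. Then $\nu^{(k)}>0$ and $z^{(k)}>0$ for all $k$, since otherwise the algorithm stops. Put $r^{(k)}=c(x^{(k)})+z^{(k)}$. The entries of the second block of $Q(\Delta v)$ are $0$ and $\Delta x_{i+m}^2+\Delta x_{i+2m}^2$. Therefore (3) and (4) give

$$r^{(k+1)}\ge(1-\alpha_k)\,r^{(k)}. \tag{9}$$

Choose $\tilde x$ with $\tilde x_i>\max\{l_i,x_i^{(0)}\}$ and $\tilde x_{i+m}=\tilde x_{i+2m}=0$ for $i=1,\dots,m$. Then $c(\tilde x)<0$ and $c(\tilde x)\le c(x^{(0)})<r^{(0)}$. So, for some $\delta>0$, the vector $s=c(\tilde x)+\delta e$ satisfies $s\le0$ and $s\le r^{(0)}$. By (9) and induction, $r^{(k)}\ge s$ for all $k$.

The convexity of $L(\cdot,\nu^{(k)})$ and the bound $\|\nabla_xL(x^{(k)},\nu^{(k)})\|\le\beta\vartheta_k\le\beta\vartheta_0$ yield

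$$L(x^{(k)},\nu^{(k)})\le L(\tilde x,\nu^{(k)})+\beta\vartheta_0\|x^{(k)}-\tilde x\|.$$

Since $c(x^{(k)})-c(\tilde x)\ge\delta e-z^{(k)}$ and $\nu^{(k)}\ge0$, it follows that

$$q(x^{(k)})+\delta\,e^\top\nu^{(k)}\le q(\tilde x)+2m\vartheta_0+\beta\vartheta_0\|x^{(k)}-\tilde x\|.$$

As $q$ grows quadratically, this bounds $x^{(k)}$, and then $\nu^{(k)}$. Finally, $z^{(k)}=r^{(k)}-c(x^{(k)})$ is bounded because $\|r^{(k)}\|\le\beta\vartheta_0$. ∎

**Corollary 5.2.** *Let all $g_i>0$, $\gamma<1$ and $\epsilon=0$. From any $v^{(0)}\in\mathcal N(\gamma,\beta)$, Algorithm PF either returns the unique solution of (2) or converges to it.*

*Proof.* Combine Remark 1, Theorem 5.1, Theorem 4.2 and Lemma 2.1. ∎

## 6. Conclusions and comments

The convergence theorem of [4] follows from identity (7), the convexity of $\mathcal K$, and compactness. The centrality condition and the two residual conditions are verified together, and the proof never needs a formula for the remainder $Q$. For positive slip bounds, the sign of one block of $Q$ also makes the boundedness assumption unnecessary.

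As in [4], the analysis assumes that the Newton systems are solved exactly. It gives no rate of convergence and does not cover the variant for Coulomb friction, in which the $g_i$ change during the iterations.
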